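# Layer-Wise Masks Can Reverse Federated Training of Wide ReLU Networks: A Margin Threshold in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

PerFedMask (Setayesh et al., 2023) freezes whole layers on weak devices, selects these layers by minimizing a bias term, and relies on fine-tuning to correct the remaining error. We determine how far this approach can go for wide fully connected ReLU networks, trained with the logistic loss in the neural tangent parametrization. A single statistic of the masks, their *layer imbalance* $\Delta$, governs the worst case. If the kernel margin of the data exceeds $2\Delta$, the average loss over $T$ rounds is $O(\log^2T/T)$, with no bias. Conversely, for every design with $\Delta>0$, we construct a linearly separable non-IID dataset of margin $\Omega(\Delta)$ on which the loss *grows* linearly for $\Omega(\sqrt M)$ rounds, where $M$ is the width. The threshold is thus tight up to a depth-dependent factor. Every layer-wise design with two different masks has $\Delta>0$, whereas suitable neuron-wise masks have $\Delta=0$. We also show that, in the kernel regime, nonnegative reweighting can repair a layer-wise design exactly when some layer is trained by every device. Finally, for $T$ up to order $\sqrt M$, undoing $T$ rounds of imbalanced training can take $e^{\Omega(T)}$ fine-tuning steps.

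## 1 Introduction

In federated learning (FL), a server coordinates the training of one model by many devices that keep their data locally (McMahan et al., 2017). The devices differ both in their data and in their computing power. A common response to the second difference is to give each device a masking vector, which specifies the parameters it trains and those it freezes.

Setayesh et al. (2023) analyzed this scheme for smooth losses. Their convergence bound contains a residual proportional to

$$\sum_{n=1}^N\Big(d_w\max_l\,(k_n)_l-\sum_l(k_n)_l\Big),\tag{1}$$

where $k_n\in\mathbb R^{d_w}$ holds the aggregation weights of device $n$. Their algorithm, PerFedMask, freezes a random head, minimizes (1) over layer-wise masks, and finishes with local fine-tuning.

Since (1) comes from an upper bound, it does not tell us whether a neural network suffers from masking. There is a good reason to hope that a wide network does not. Any one of its layers can fit all the data, so each device appears to have ample capacity. This leads to the following question: *Which fixed masks allow a wide network to be trained without bias, and can mask optimization, reweighting or fine-tuning rescue the others?*

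We answer it for fully connected ReLU networks of fixed depth and large width $M$, with the logistic loss and the neural tangent parametrization.

1. **A margin threshold.** We define the layer imbalance $\Delta$ of a design. Training has no bias when the kernel margin exceeds $2\Delta$ (Theorem 1). On some linearly separable dataset of margin $\Omega(\Delta)$, the loss instead climbs to order $\sqrt M$, for every constant learning rate and number of local epochs (Theorem 2). This covers every layer-wise design with two different masks, including any such minimizer of (1).
2. **The limit of reweighting.** Suppose that each layer is frozen on at least one device. We construct a dataset on which every nonnegative combination of the available descent directions, within distance $O(\sqrt M)$ of the initialization, has loss at least proportional to its length. One commonly trained layer removes this obstruction (Theorem 3).
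3. **The limit of fine-tuning.** After $T=O(\sqrt M)$ rounds with $\Delta>0$, every device can misclassify its held-out samples throughout $e^{\Omega(T)}$ fine-tuning steps. With $\Delta=0$, polynomially many steps suffice on the same data (Theorem 4).

## 2 Related Work

**FL with Partial Training.** Convergence bounds for masked FL have been expressed through parameter coverage (Zhou et al., 2023), heterogeneity of layer selection (Sun et al., 2024), and the term (1). These are upper bounds for general smooth losses. The closest practical proposal is FedPLT (Dabaja & El-Azouzi, 2026), which trains fixed blocks of neurons inside each layer and reports gains over layer-wise freezing. The idea of such masks is not ours. The analysis of FedPLT assumes a positive alignment of the masked gradients. We instead derive convergence from the masks and the margin, and prove a matching converse. The notions of balance also differ: FedPLT evens out the number of trained parameters across layers, while $\Delta$ concerns aggregation weights.

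**FL with Wide Networks.** The neural tangent kernel (Jacot et al., 2018) has been used to prove convergence of unmasked FL (Huang et al., 2021). Liao & Kyrillidis (2022) treat one hidden layer, with neuron masks redrawn in each round and all data available to each worker. In neither setting do devices train different layers on different data. We know of no earlier lower bound for that situation in wide networks.

**Techniques.** Theorem 1 adapts the perceptron argument (Novikoff, 1962), which Ji & Telgarsky (2020) used for the logistic loss under a kernel margin. Our linearization combines the limit theorem of Yang (2020) with the usual count of activation changes (Allen-Zhu et al., 2019). The two-cluster instability in Theorem 2 is related to the determinant test of Niederlinski (1971) in decentralized control.

## 3 Problem Setting

**Model.** The network has $J\ge2$ hidden layers of width $M$. For a unit vector $x\in\mathbb R^d$,

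$$h^0=x,\qquad g^j=W^jh^{j-1},\qquad h^j=\sqrt{2/M}\,(g^j)_+,\qquad f=\langle\phi,h^J\rangle .$$

All parameters are initialized independently from $\mathcal N(0,1)$. As in PerFedMask, the head $\phi$ stays frozen until fine-tuning, and the global model is $w=(W^1,\dots,W^J)$. Gradients are those of backpropagation.

Device $n\in[N]$ holds a finite nonempty set $\mathcal D_n$ of inputs with labels $y_x\in\{\pm1\}$. Let $\mathcal D$ be the disjoint union of these sets and $n(x)$ the owner of $x$. The objective is

$$F(w)=\frac1N\sum_{n=1}^N\frac1{|\mathcal D_n|}\sum_{x\in\mathcal D_n}\ell\big(y_xf(x;w)\big),\qquad \ell(z)=\log(1+e^{-z}).$$

**Masking Vectors.** The mask $m_n$ is a binary vector that is constant on each row of each $W^j$. It is *layer-wise* if it is constant on each $W^j$. In round $t$, every device starts from $w(t)$ and runs $E$ epochs of masked stochastic gradient descent (SGD) with learning rate $\eta$, reaching $w_n(t)$. Each epoch may split the local data into batches arbitrarily. The server sets

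$$w(t+1)=w(t)+\sum_{n=1}^Nk_n\odot\big(w_n(t)-w(t)\big).\tag{2}$$

PerFedMask uses $k_n=m_n/\sum_{n'}m_{n'}$, with $0/0=0$. We allow more general weights.

**Assumption 1.** *Each $k_n$ is nonzero, nonnegative, constant on rows, supported on $m_n$, and independent of the initialization. There is a set $\Lambda\subseteq[J]$ of active layers such that $\sum_nk_n$ equals one on these layers and zero elsewhere. The mean $a_{nj}$ of $k_n$ over layer $j$ does not depend on $M$.*

We call the $a_{nj}$ *shares*. The width may be restricted to multiples of a fixed integer. Put $\pi_{nj}=a_{nj}/\sum_ia_{ni}$. The **layer imbalance** is

$$\Delta=\max_{n\in[N]}\Big(\frac1{|\Lambda|}\sum_{j\in\Lambda}\big(|\Lambda|\pi_{nj}-1\big)^2\Big)^{1/2}.\tag{3}$$

Thus $\Delta=0$ exactly when each device has the same share in all active layers. We always have $\Delta\le\sqrt{J-1}$. If some device freezes an entire active layer, the Cauchy–Schwarz inequality gives $\Delta\ge1/\sqrt{J-1}$.

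**Kernels and Margin.** For $u\in[-1,1]$, let $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$ and $\kappa_1(u)=\frac1\pi+\int_0^u\kappa_0$. Set $u_0=u$ and $u_j=\kappa_1(u_{j-1})$. The kernels of layer $j$, of the active model and of device $n$ are

$$\Theta_j(u)=u_{j-1}\prod_{i=j}^J\kappa_0(u_{i-1}),\qquad \Theta=\frac1{|\Lambda|}\sum_{j\in\Lambda}\Theta_j,\qquad K_n=\sum_{j\in\Lambda}\pi_{nj}\Theta_j .$$

The head has kernel $\Theta_{J+1}(u)=u_J$. The **kernel margin** is

$$\gamma=\min_v\Big(\sum_{x,x'\in\mathcal D}v_xv_{x'}y_xy_{x'}\Theta(\langle x,x'\rangle)\Big)^{1/2},$$

where $v$ ranges over probability vectors on $\mathcal D$.

**Conventions.** Positive constants $c_J,C_J$ depend only on $J$. Positive constants $c,C$ may also depend on the data, the shares, the learning rates and $E$, but never on $M$ or the number of rounds. Their values may change between lines. A statement holds *for wide networks* if, for every sufficiently large $M$, it holds with probability at least $0.99$ over the initialization, simultaneously for all choices of batches.

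## 4 Theoretical Results on the Convergence of the Global Model

We begin with the properties of the layer kernels that drive our results.

**Lemma 1.** *(a) On $[-1,1]$, each of $\Theta_1,\dots,\Theta_{J+1}$ is a power series with nonnegative coefficients summing to one. The linear coefficient and infinitely many others are positive.*

*(b) The functions $1,\Theta_1,\dots,\Theta_J$ are linearly independent on every open subinterval of $(-1,1)$.*

By part (a), data with linear margin $\lambda$ have $\gamma\ge\sqrt{\Theta'(0)}\,\lambda$. Moreover, $\gamma>0$ whenever no two inputs are parallel, because high entrywise powers of their Gram matrix approach the identity.

**Theorem 1.** *Under Assumption 1, suppose that $\gamma>2\Delta$. For every $\eta>0$ and $E\ge1$, the following holds for wide networks and all $2\le T\le e^{c\sqrt M}$:*

$$\frac1T\sum_{t=1}^T\Big(F(w(t))+\|\nabla F(w(t))\|^2\Big)\le\frac{C\log^2T}{T}.$$

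The margin condition cannot be weakened by more than a depth-dependent factor, for any design.

**Theorem 2.** *Under Assumption 1, suppose that $\Delta>0$. For every integer $s\ge C_J/\Delta^2$, there is a dataset with $s$ samples per device, depending only on $s$ and the shares, with the following properties.*

*(a) Its linear margin and its kernel margin are at least $c_J\Delta$.*

*(b) For every $\eta>0$ and $E\ge1$, the following holds for wide networks and all $1\le t\le c\sqrt M$:*

$$F(w(t))\ge ct,\qquad\|\nabla F(w(t))\|^2\ge c.$$

Lemma 1 is proved in Appendix A. Appendix B describes finite-width training through the kernels, and Appendices C and D prove the two theorems.

**Remark 1.** *A step on sample $x$ changes the prediction at $x'$ approximately in proportion to $y_xK_{n(x)}(\langle x,x'\rangle)$. When $\Delta>0$, two devices have kernels with different logarithmic derivatives. We give them oppositely labeled clusters with nearly the same mean, and give the tighter cluster to the device with the flatter kernel. For a suitable weighting of the two clusters, each step then harms the other cluster more than it helps its own. Unmasked training has $\Delta=0$ and succeeds on the same data by Theorem 1, so the failure is caused by the masks.*

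## 5 Reweighting, Fine-Tuning and Mask Design

**Reweighting.** The dataset in Theorem 2 is built for given aggregation weights, and the server might respond by adapting them. To cover such responses, fix layer-wise masks and write $\nabla_j$ for the gradient in $W^j$, padded with zeros. Call $w$ a *descent combination within radius $R$* if

$$w=w(1)+\sum_r\alpha_r\,y_{x_r}\nabla_{j_r}f(x_r;w_r),\qquad\alpha_r\ge0,\tag{4}$$

where the sum is finite, the owner of $x_r$ trains layer $j_r$, and $w$ and all $w_r$ lie within distance $R$ of $w(1)$.

This form allows arbitrary learning-rate schedules, local steps, partial participation, stale updates and heavy-ball momentum. It also allows nonnegative weights chosen adaptively for each sample and layer. It does not cover control variates, weight decay or coordinate-wise preconditioning.

**Theorem 3.** *Fix layer-wise masks.*

*(a) Suppose that no layer is trained by every device. There are a linearly separable dataset, with equally many positive and negative samples on each device, and a constant $\rho>0$ such that, for wide networks, every descent combination within radius $\rho\sqrt M$ satisfies*

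$$F(w)\ge c\,\big(1+\|w-w(1)\|\big).$$

*(b) Suppose that some layer is trained by every device. Let each $k_n$ equal $1/N$ on that layer and zero elsewhere. Then the conclusion of Theorem 1 holds on every dataset without parallel inputs.*

Part (a) applies even when each device freezes only one layer. The proof is in Appendix E.

**Remark 2.** *Minimizing (1) can select case (a) when case (b) is available. In Table 6 of Setayesh et al. (2023), scenario (d) has one full device and two devices of half capacity. Read its four parameters as four layers. The criterion prefers disjoint halves, with value $2$, to identical halves, with value $8/3$. Only the latter design has a commonly trained layer.*

**Fine-Tuning.** After $T$ rounds, each device runs SGD on its own data with a constant learning rate, starting from $w(T+1)$ and updating all parameters, including the head. In the next theorem, each device also has a fixed finite set of held-out samples. They come from the same cluster as its training samples and have the same label. A held-out sample and a training sample of the device are exchanged by an orthogonal map that fixes all other samples.

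**Theorem 4.** *Under Assumption 1, suppose that $\Delta>0$. There is a linearly separable dataset, with one class per device, for which the following statements hold for all learning rates and $E$, for wide networks, and for $C\le T\le c\sqrt M$.*

*(a) Every device misclassifies all its held-out samples throughout the first $e^{cT}$ fine-tuning steps.*

*(b) If a design with $\Delta=0$ is used instead, every device classifies all its held-out samples correctly within $T^C$ fine-tuning steps.*

The proof is in Appendix F. Imbalanced training opens a gap of order $T$ between training and held-out margins. The fine-tuning gradient therefore becomes exponentially small while the held-out predictions are still wrong.

**Mask Design.** Suppose that device $n$ can train a rational fraction $r_n\in(0,1]$ of the model. Training every parameter requires $\sum_nr_n\ge1$. Under this condition, place consecutive intervals of lengths $r_nM$ around the cycle $\mathbb Z_M$, and let device $n$ train the rows in its interval in every layer. With the weights of PerFedMask, $a_{nj}$ does not depend on $j$. Hence $\Delta=0$, and Theorem 1 applies to every dataset without parallel inputs.

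For $r_n=1/N$, these masks are disjoint, and (1) takes its largest possible value, $d_w(N-1)$. A maximizer of (1) can therefore be free of bias on all such datasets, while no layer-wise design with two different masks has this property.

## 6 Conclusion

For wide ReLU networks in the kernel regime, the margin needed to guarantee convergence of masked FL lies between $c_J\Delta$ and $2\Delta$. Optimizing over unequal layer-wise masks cannot remove this threshold. Nonnegative reweighting removes it only when a common layer exists, and fine-tuning may need exponentially many steps. Training the same neuron indices in every layer removes it at the same parameter budget, although this saves less backward computation than freezing the first layers.

Our lower bounds are worst-case statements about non-IID data chosen for the given design. They do not describe training after the parameters have moved a distance of order $\sqrt M$. The required width is not explicit, and the best dependence of $c_J$ on depth remains open.

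## A Proof of Lemma 1

(a) Consider the power series with nonnegative coefficients summing to one, in which the constant term, the linear term and infinitely many other terms are positive. This class contains $\kappa_0$ and $\kappa_1$, and it is closed under products and composition. It therefore contains $\Theta_j$ for $j\ge2$, as well as $\Theta_1(u)/u$.

(b) We use induction on the depth, the case of depth zero being trivial. Suppose that $c_0+\sum_{j=1}^Jc_j\Theta_j$ vanishes on an interval. By analyticity, it vanishes on $(-1,1)$.

Let $\tilde\Theta_j$ denote the kernels at depth $J-1$. Then $\Theta_j=\tilde\Theta_{j-1}\circ\kappa_1$ for $j\ge2$. Also, $\Theta_1(u)=u\kappa_0(u)Q(\kappa_1(u))$ for an analytic $Q$ with $Q(0)>0$. With $H=c_0+\sum_{j\ge2}c_j\tilde\Theta_{j-1}$, the relation reads

$$c_1u\kappa_0(u)Q(\kappa_1(u))+H(\kappa_1(u))=0.$$

At $u=-\cos\varphi$, we have $\kappa_0=\varphi/\pi$ and $\kappa_1=(\sin\varphi-\varphi\cos\varphi)/\pi=O(\varphi^3)$. As $\varphi\downarrow0$, we obtain

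$$H(0)-c_1Q(0)\varphi/\pi+O(\varphi^3)=0.$$

Hence $c_1=0$. Then $H$ vanishes on $\kappa_1((-1,1))=(0,1)$, and the induction hypothesis applies. ∎

## B Kernel Description of Training

Write $\theta=(w,\phi)$, with initial value $\theta_0$, and regard the head as layer $J+1$, consisting of one row. Let $\mathcal K$ contain the indicator vectors of all sets of layers and, when aggregation weights are given, the vectors $k_n$ extended by zero on the head. Let $\bar k_j$ be the mean of $k\in\mathcal K$ over layer $j$. Fix a finite set $X\supseteq\mathcal D$ of unit inputs.

**Lemma 2.** *There is a constant $C$ such that, for every $\varepsilon\in(0,1]$, some $\rho>0$ has the following property for wide networks. Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le\rho\sqrt M\}$. For all $\theta,\theta'\in\mathcal B$, $x,x'\in X$ and $k\in\mathcal K$,*

$$\Big|\langle\nabla f(x;\theta),k\odot\nabla f(x';\theta')\rangle-\sum_j\bar k_j\Theta_j(\langle x,x'\rangle)\Big|\le\varepsilon.\tag{5}$$

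*Moreover, suppose that $\theta=\theta_0+\sum_r\alpha_ry_{x_r}k^r\odot\nabla f(x_r;\theta_r)$, with $\alpha_r\ge0$, $k^r\in\mathcal K$, $x_r\in\mathcal D$ and $\theta_r\in\mathcal B$. Put $A=\sum_r\alpha_r$. Then $\|\theta-\theta_0\|\le CA$. If also $\theta\in\mathcal B$, then for all $x\in X$,*

$$\Big|f(x;\theta)-\sum_r\alpha_ry_{x_r}\sum_j\bar k^r_j\Theta_j(\langle x_r,x\rangle)\Big|\le C+\varepsilon A.\tag{6}$$

*Proof.* Define $q^J=\phi$, $b^j=\sqrt{2/M}\,\mathbf 1\{g^j>0\}\odot q^j$ and $q^{j-1}=(W^j)^\top b^j$. Then $\nabla_jf=b^j(h^{j-1})^\top$ and $\nabla_\phi f=h^J$.

*At initialization.* We use the Master Theorem of Yang (2020), which applies because the head is independent and centered. For this network, it states that, for each $j\in[J]$ and each polynomially bounded function $\psi$,

$$\frac1M\sum_{i=1}^M\psi\big((g^j_i(x),q^j_i(x))_{x\in X}\big)\longrightarrow\mathbb E\,\psi(\mathsf g,\mathsf q)\quad\text{almost surely}.$$

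Here $\mathsf g$ and $\mathsf q$ are independent centered Gaussian vectors. Their covariances are $u_{j-1}$ and $\prod_{i=j+1}^J\kappa_0(u_{i-1})$, respectively, evaluated at $u=\langle x,x'\rangle$. In particular,

$$\langle h^j(x),h^j(x')\rangle\to u_j,\qquad\langle b^j(x),b^j(x')\rangle\to\prod_{i=j}^J\kappa_0(u_{i-1}).$$

Let $k^{(i)}\in[0,1]$ be the weight of row $i$ in layer $j$, and put $Y_i=Mb^j_i(x)b^j_i(x')$. The $Y_i$ are exchangeable, since permuting the neurons of a layer preserves the law of the network. Conditionally on their multiset, $\frac1M\sum_ik^{(i)}Y_i$ has mean $\bar k_j\frac1M\sum_iY_i$ and variance at most $\frac1{M(M-1)}\sum_iY_i^2$, which tends to zero. Thus, at $\theta=\theta'=\theta_0$, the left side of (5) tends to zero in probability.

*In the ball.* Let $\rho\le1$, and mark initial values with a subscript $0$. With probability tending to one, the following hold for all layers and inputs:

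- $\|W_0^j\|_{\rm op}\le3\sqrt M$ and $\|h_0^j\|,\|b_0^j\|\le2$;
- $\sum_i(q^j_{0,i})^4\le4M$;
- at most $\rho^{2/3}M$ indices have $|g^j_{0,i}|\le\rho^{2/3}$.

For $\theta\in\mathcal B$, forward induction gives $\|g^j-g_0^j\|\le C_J\rho\sqrt M$ and $\|h^j-h_0^j\|\le C_J\rho$. The set $I$ of neurons in layer $j$ whose activation changes therefore satisfies

$$|I|\le\rho^{2/3}M+C_J\rho^2M/\rho^{4/3}\le C_J\rho^{2/3}M.$$

By Cauchy–Schwarz, $\frac1M\sum_{i\in I}(q^j_{0,i})^2\le C_J\rho^{1/3}$. Hence

$$\|b^j-b_0^j\|\le\sqrt{2/M}\,\|q^j-q_0^j\|+C_J\rho^{1/6},\qquad\|q^{j-1}-q_0^{j-1}\|\le\sqrt M\big(4\|b^j-b_0^j\|+2\rho\big).$$

Backward induction from $\|q^J-q_0^J\|\le\rho\sqrt M$ gives $\|\nabla f(x;\theta)-\nabla f(x;\theta_0)\|\le C_J\rho^{1/6}$. A small $\rho$ now yields (5). Taking $k=\mathbf 1$ shows that $\|\nabla f\|^2\le J+2$ on $\mathcal B$, which gives the bound on $\|\theta-\theta_0\|$.

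*Function values.* Since $\mathbb Ef(x;\theta_0)^2=1$, we have $\max_{x\in X}|f(x;\theta_0)|\le15\sqrt{|X|}$ with probability greater than $0.995$. Along a segment in parameter space, each preactivation is piecewise polynomial. On each piece, it either vanishes identically or has finitely many zeros. Backpropagation thus gives the derivative of $f$ along the segment at all but finitely many points. Integrating from $\theta_0$ to $\theta$ and applying (5) to each term proves (6). ∎

We now specialize to (2). Put $p(z)=-\ell'(z)=1/(1+e^z)$ and $z_x(t)=y_xf(x;w(t))$. A visit to $x$, in a batch of size $b$ at a local model $w'$, contributes

$$\alpha\,y_x\,k_{n(x)}\odot\nabla f(x;w'),\qquad\alpha=\eta\,p(y_xf(x;w'))/b,$$

to the global update. Let the *mass* $\mu_x(t)$ be the sum of these coefficients $\alpha$ in round $t$, multiplied by $\sum_ja_{n(x)j}$. Define

$$B_x(t)=\sum_{t'<t}\mu_x(t'),\qquad B(t)=\sum_{x\in\mathcal D}B_x(t),\qquad\hat f_t(x')=\sum_{x\in\mathcal D}B_x(t)\,y_xK_{n(x)}(\langle x,x'\rangle).$$

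Since $p\le1$, we always have $B(t)\le Ct$.

**Lemma 3.** *For every $\varepsilon\in(0,1]$, there is $\rho'>0$ such that, for wide networks and whenever $B(t)\le\rho'\sqrt M$,*

$$c\,p(z_x(t))\le\mu_x(t)\le C\,p(z_x(t))\quad(x\in\mathcal D),\tag{7}$$

$$|f(x;w(t))-\hat f_t(x)|\le C+\varepsilon B(t)\quad(x\in X).\tag{8}$$

*The constants $c,C$ do not depend on $\varepsilon$.*

*Proof.* Apply Lemma 2 with tolerance $\varepsilon\min\{1,\min_n\sum_ja_{nj}\}$. If all models of earlier rounds lie in $\mathcal B$, then $\|w(t)-w(1)\|\le CB(t)$. For small $\rho'$, this is at most half the radius of $\mathcal B$. A round consists of boundedly many steps, each of bounded length. For large $M$, its local models therefore stay in $\mathcal B$ and within distance $C$ of $w(t)$.

By induction, (6) applies and gives (8). Each sample is visited $E$ times per round, at margins within $C$ of $z_x(t)$. Since $|(\log p)'|\le1$, (7) follows. ∎

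## C Proof of Theorem 1

Choose unit feature vectors with $\langle\Phi_j(x),\Phi_j(x')\rangle=\Theta_j(\langle x,x'\rangle)$. In their direct sum over $j\in\Lambda$, define

$$\Phi(x)=|\Lambda|^{-1/2}\big(\Phi_j(x)\big)_j,\qquad\tilde\Phi(x)=|\Lambda|^{1/2}\big(\pi_{n(x)j}\Phi_j(x)\big)_j .$$

By (3), $\|\tilde\Phi(x)-\Phi(x)\|\le\Delta$. As $2\Delta<\gamma\le1$, we also have $\|\tilde\Phi(x)\|\le2$.

Let $\omega(t)=\sum_xB_x(t)y_x\tilde\Phi(x)$ and $R(t)=\|\omega(t)\|$. Then $\hat f_t(x)=\langle\omega(t),\Phi(x)\rangle$. The definition of $\gamma$ and the triangle inequality give

$$R(t)\ge(\gamma-\Delta)B(t).\tag{9}$$

Choose $\varepsilon$ so small that $\Delta':=\Delta+\varepsilon/(\gamma-\Delta)<\gamma-\Delta$. While Lemma 3 applies, (8) and (9) imply

$$y_x\langle\omega(t),\tilde\Phi(x)\rangle\le z_x(t)+C+\Delta'R(t).$$

Call $x$ *easy* in round $t$ if $z_x(t)>\log T$. Let $B^{\rm e}(t)$ be the mass placed on easy samples before round $t$. By (7), $B^{\rm e}(t)\le C$ for $t\le T+1$.

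In round $t$, first add to $\omega(t)$ the terms of the samples that are not easy. If their total mass is $\beta\le C$, the resulting squared norm is at most

$$R(t)^2+2\beta\big(\log T+C+\Delta'R(t)\big)+4\beta^2\le\big(R(t)+\Delta'\beta\big)^2+H\beta,$$

where $H=2\log T+C$. Adding the easy terms then increases the norm by at most twice their mass. For nonnegative $a,P,Q$, we have $(a+\sqrt P)^2+Q\le(a+\sqrt{P+Q})^2$. Induction therefore gives

$$R(t+1)\le\Delta'B(t+1)+\sqrt{HB(t+1)}+2B^{\rm e}(t+1).$$

Together with (9), this yields

$$B(t+1)\le C\log T.\tag{10}$$

For $T\le e^{c\sqrt M}$, the right side is below $\rho'\sqrt M$. Lemma 3 thus continues to apply, and (10) holds for every $t\le T$.

By (8) and (10), $|z_x(t)|\le C\log T$. Using $\ell(z)\le2(1+|z|)p(z)$ and (7), we obtain

$$\sum_{t=1}^TF(w(t))\le C\log T\cdot B(T+1)\le C\log^2T.$$

Finally, $p\le\min\{1,\ell\}$ and $\|\nabla f\|\le C$ imply $\|\nabla F\|^2\le CF$. ∎

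## D Proof of Theorem 2

**From sites to samples.** A *site* is a vector $\xi$ with $\|\xi\|^2\le3/4$ and a label $y_\xi$. Given probability weights $v_\xi$ on finitely many sites, and a convex combination $K$ of $\Theta_1,\dots,\Theta_J$, define the *gain*

$$G_K(\xi)=y_\xi\sum_{\xi'}v_{\xi'}y_{\xi'}K(\langle\xi,\xi'\rangle).$$

For $0<\lambda^2\le1/8$, a *sample at $\xi$* is a unit vector

$$x=\xi+\lambda y_\xi e_*+\sqrt{1-\|\xi\|^2-\lambda^2}\;e_x,\qquad y_x=y_\xi.\tag{11}$$

The vectors $e_*$ and $e_x$ are orthonormal and orthogonal to all sites, with a new $e_x$ for every sample. The direction $e_*$ separates the samples with margin $\lambda$.

Take at least $s$ samples at each site of positive weight, and divide $v_\xi$ equally among them. For distinct samples, the inner product differs from that of their sites by $\pm\lambda^2$. Lemma 1(a) gives $|K'|\le8$ on $[-7/8,7/8]$. Treating the term $x'=x$ separately, we find that every sample $x$ at $\xi$ satisfies

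$$y_x\sum_{x'}v_{x'}y_{x'}K(\langle x,x'\rangle)\le G_K(\xi)+8\lambda^2+1/s.\tag{12}$$

**Separating two device kernels.** For a zero-sum vector $e\in\mathbb R^\Lambda$, put $H_e=\sum_je_j\Theta_j$ and

$$\|e\|_*=\max_{u\in[5/16,1/2]}|H_e'(u)\Theta(u)-H_e(u)\Theta'(u)|.$$

If $\|e\|_*=0$, then $H_e$ is a multiple of $\Theta$ on this interval. By Lemma 1(b), $e$ is then constant, and hence zero. Thus $\|\cdot\|_*$ is a norm, and $\|e\|_*\ge c_J\|e\|_2$.

Apply this to $e_j=\pi_{nj}-1/|\Lambda|$ for a device attaining the maximum in (3). Since $0<K_n\Theta\le1$ on the interval, there is a point $u\in[5/16,1/2]$ at which

$$|K_n'/K_n-\Theta'/\Theta|\ge c_J\Delta.$$

Fix this $u$, and let $\vartheta_n=K_n'(u)/K_n(u)\in[c_J,C_J]$ for every device. By Assumption 1, $\Theta$ is a convex combination of the $K_n$. Hence $\Theta'(u)/\Theta(u)$ is a convex combination of the $\vartheta_n$. There are therefore $\nu\in[c_J,C_J]$ and $\chi=c_J\Delta$ with

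$$\min_n\vartheta_n\le\nu-\chi,\qquad\max_n\vartheta_n\ge\nu+\chi.\tag{13}$$

**The dataset.** Write $u=1/4+r^2$ with $r\in[1/4,1/2]$. For orthonormal $e_1,e_2$ and a small $\delta\le1/8$, take the sites

$$\xi_\pm=\tfrac12e_1+(r\pm\delta)e_2,\qquad\xi_0=\tfrac12e_1.$$

The sites $\xi_\pm$ have labels $\pm1$ and weights $(1\mp\nu r\delta)/2$. The site $\xi_0$ has label $+1$ and weight zero. Taylor expansion gives

$$G_{K_n}(\xi_\pm)=\pm r\delta K_n(u)(\vartheta_n-\nu)+O(\delta^2),\qquad G_{K_n}(\xi_0)=-\nu r\delta K_n(1/4),$$

with an implicit constant depending only on $J$.

Give device $n$ exactly $s$ samples: at $\xi_+$ if $\vartheta_n\le\nu-\chi$, at $\xi_-$ if $\vartheta_n\ge\nu+\chi$, and at $\xi_0$ otherwise. Both $\xi_+$ and $\xi_-$ are used, by (13).

Choose $\delta$ to be a sufficiently small multiple of $\chi$, depending only on $J$. Every device then has gain at most $-2\Gamma$ at its own site, where $\Gamma=c_J\chi^2\le1$. Take $\lambda^2=\Gamma/16$ and $s\ge2/\Gamma$. This proves part (a). By (12),

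$$y_x\sum_{x'}v_{x'}y_{x'}K_{n(x)}(\langle x,x'\rangle)\le-\Gamma\qquad\text{for every }x\in\mathcal D.\tag{14}$$

**The dynamics.** Apply Lemma 3 with $\varepsilon\le\min\{\Gamma,\gamma^2\}/2$. It holds for all $t\le c\sqrt M$. Multiplying (14) by $B_x(t)$, summing over $x$ and using (8), we get

$$\min_xz_x(t)\le\sum_xv_xz_x(t)\le C-\Gamma B(t)/2.\tag{15}$$

In every round, some sample thus has margin at most $C$. By (7), it receives mass at least $c$, so

$$B(t)\ge c(t-1).\tag{16}$$

Substitution into (15) gives $F(w(t))\ge c\,\ell(C-ct)\ge c't$.

For the gradient, put $\beta_x=p(z_x(t))/(N|\mathcal D_{n(x)}|)$, so that $\nabla F=-\sum_x\beta_xy_x\nabla_w f(x)$ and $\sum_x\beta_x\ge c$. Restricting to the active layers and applying (5) yields

$$\|\nabla F(w(t))\|^2\ge(|\Lambda|\gamma^2-\varepsilon)\Big(\sum_x\beta_x\Big)^2\ge c.\qquad∎$$

## E Proof of Theorem 3

In part (b), $\Lambda$ is a single layer. Hence $\Delta=0<\gamma$, and Theorem 1 applies.

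For part (a), we construct *main* sites, each with negative gain in all layers but one, and *auxiliary* sites with negative gain in every layer.

**The sites.** By Lemma 1(b), the derivatives $\Theta_1',\dots,\Theta_J'$ are linearly independent on $(0,1/4)$. Choose $\beta_1,\dots,\beta_J$ in this interval so that the matrix $[\Theta_j'(\beta_k)]_{j,k}$ is invertible. There are then numbers $\omega_{kl}>0$ and $\nu_j$ with

$$\sum_{k=1}^J\Theta_j'(\beta_k)\,\omega_{kl}=\nu_j-\mathbf 1\{j=l\}\qquad(j,l\in[J]).\tag{17}$$

Indeed, we can solve the system with $\nu_j=0$ and then add one large constant to all the $\omega_{kl}$.

For each sign $\sigma\in\{\pm1\}$, let $e_1^\sigma,\dots,e_J^\sigma$ be the unit vertices of a regular simplex centered at zero. Place the two simplices in orthogonal subspaces, both orthogonal to a unit vector $e_0$. Their common Gram matrix $Q$ satisfies

$$Q_{ll}=1,\qquad Q_{ll'}=-\frac1{J-1}\quad(l\ne l'),\qquad\sum_{l'}Q_{ll'}=0.$$

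For a small $\delta>0$, use the following sites, where $k,l\in[J]$ and $\sigma\in\{\pm1\}$.

| Type | Site | Label | Weight |
|---|---|---|---|
| Main | $\xi_l^\sigma=\frac12e_0+\delta e_l^\sigma$ | $\sigma$ | $1$ |
| Auxiliary | $\zeta_{kl}^\sigma=2\beta_ke_0+\frac12e_l^\sigma$ | $-\sigma$ | $\delta^{5/2}\omega_{kl}$ |

We compute gains before normalizing the weights, which does not affect their signs.

**Main sites.** By definition,

$$G_{\Theta_j}(\xi_l^\sigma)=\sum_{l'}\Big[\Theta_j\big(\tfrac14+\delta^2Q_{ll'}\big)-\Theta_j\big(\tfrac14\big)\Big]-\delta^{5/2}\sum_{k,l'}\omega_{kl'}\Big[\Theta_j\big(\beta_k+\tfrac\delta2Q_{ll'}\big)-\Theta_j(\beta_k)\Big].$$

The first sum is $O(\delta^4)$, because the rows of $Q$ sum to zero. Expanding the second sum and using (17), we obtain

$$G_{\Theta_j}(\xi_l^\sigma)=-\tfrac12\delta^{7/2}\sum_{l'}\big(\nu_j-\mathbf 1\{j=l'\}\big)Q_{ll'}+O(\delta^4)=\tfrac12\delta^{7/2}Q_{lj}+O(\delta^4).$$

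For small $\delta$, this is negative whenever $j\ne l$.

**Auxiliary sites.** The auxiliary sites have total weight $O(\delta^{5/2})$. Therefore

$$\begin{aligned}G_{\Theta_j}(\zeta_{kl}^\sigma)&=-\sum_{l'}\Big[\Theta_j\big(\beta_k+\tfrac\delta2Q_{ll'}\big)-\Theta_j(\beta_k)\Big]+O(\delta^{5/2})\\&=-\frac{\delta^2}8\,\Theta_j''(\beta_k)\sum_{l'}Q_{ll'}^2+O(\delta^{5/2}).\end{aligned}$$

Lemma 1(a) gives $\Theta_j''(\beta_k)>0$. For small $\delta$, this gain is negative for every $j$.

**The dataset.** Fix such a $\delta$ and normalize the weights. All the negative gains above are at most $-2\Gamma$ for some $\Gamma\in(0,1]$. Use the samples (11), with $8\lambda^2+1/s\le\Gamma$.

For each $l$, choose a device that freezes layer $l$, and give it $s$ samples at each of $\xi_l^+$ and $\xi_l^-$. Also give every device $s$ samples at every auxiliary site. The dataset is linearly separable, and the labels are balanced on each device. By (12),

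$$y_x\sum_{x'}v_{x'}y_{x'}\Theta_j(\langle x,x'\rangle)\le-\Gamma$$

whenever the owner of $x$ trains layer $j$.

Apply Lemma 2 with $\varepsilon=\Gamma/2$. For a descent combination (4) with $A=\sum_r\alpha_r$, inequality (6) gives

$$\sum_xv_xy_xf(x;w)\le C-\Gamma A/2.$$

Some sample has margin at most the right side. Hence $F(w)\ge c\,\ell(C-\Gamma A/2)\ge c'(1+A)$. Since $\|w-w(1)\|\le CA$, the claim follows. ∎

## F Proof of Theorem 4

Use the construction of Appendix D, with $\nu$ the midpoint of two consecutive distinct values of $\vartheta_n$ and $\chi$ half their distance. Then (13) holds, and no device is assigned to $\xi_0$. The held-out samples are further samples (11) at the site of the device.

Inner products of distinct samples lie in $[1/8,7/8]$. All values of the kernels $\Theta_j$ and $K_n$ on pairs of samples therefore lie in $[c,1]$. For distinct samples, they are at most $1-c$.

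**Part (a).** We treat a device with label $+1$; for the other label, replace $f$ by $-f$. Let $P$ be the set of all positive training samples, let $B_P=\sum_{x\in P}B_x$, and let $x^*$ be a positive held-out sample. A sample $x\in P$ and $x^*$ have the same inner product with every other training sample. Consequently,

$$\hat f_t(x)=\hat f_t(x^*)+S_x(t),\qquad S_x(t):=\big(1-K_{n(x)}(\langle x,x^*\rangle)\big)B_x(t).\tag{18}$$

Let $\mathcal E=C_0(1+\varepsilon T)$, where $C_0$ is large enough that $\mathcal E$ bounds the error in (8) for $t\le T+1$, and also the error in Step 4. The constants in the estimates below do not depend on $\varepsilon$ once it is small. We fix a sufficiently small $\varepsilon$ and then restrict $T$ to a range $C\le T\le c\sqrt M$.

*Step 1: $B_P(T+1)\ge c_1T$.* For $x\in P$, (8) gives

$$z_x(t)\le B_P(t)-c\big(B(t)-B_P(t)\big)+C+\varepsilon B(t).$$

Suppose that $B_P(T+1)<c_1T$ for a small $c_1$. By (16), we then have $z_x(t)\le0$ for all $T/2\le t\le T$. By (7), this forces $B_P(T+1)\ge cT$, with $c$ independent of $c_1$. This is a contradiction when $c_1<c$.

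*Step 2: $S_x(T+1)\ge c_2T$ for every $x\in P$.* Let $x,x'\in P$. If $S_x(t)>S_{x'}(t)+2\mathcal E$, then $z_x(t)\ge z_{x'}(t)$. By (7), the increment of $S_x$ in that round is then at most $C_1$ times that of $S_{x'}$, for a constant $C_1\ge1$. Summing from the last time at which $S_x\le S_{x'}+2\mathcal E$, we obtain

$$S_x(T+1)\le C_1S_{x'}(T+1)+2\mathcal E+C.$$

By Step 1, the largest $S_x(T+1)$ is at least $cT$. The claim follows for small $\varepsilon$ and large $T$.

*Step 3: $\hat f_{T+1}(x^*)\le-c_2T/2$.* Put $U(t)=\min_{x\in P}\hat f_t(x)$, so that $U(1)=0$. Only positive samples increase $\hat f_t$. Thus (7) and (8) give

$$U(t+1)-U(t)\le C\min\{1,e^{\mathcal E-U(t)}\}.$$

Summing from the last time at which $U\le\mathcal E+\log T$ yields $U(T+1)\le\mathcal E+\log T+C$. By (18) and Step 2,

$$\hat f_{T+1}(x^*)\le\mathcal E+\log T+C-c_2T\le-c_2T/2.$$

*Step 4: fine-tuning.* Continue $\hat f$ as in (6). A fine-tuning term on a sample $x'$, with coefficient $\alpha$, adds $\alpha\sum_{j=1}^{J+1}\Theta_j(\langle x',\cdot\rangle)$ to it. Let $Z$ be the current value of $\hat f(x^*)$.

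Initially $Z\ge-CT$, and each term increases $Z$ by an amount between $c\alpha$ and $C\alpha$. As long as $Z\le0$, the total coefficient is therefore at most $CT$. The model then stays in $\mathcal B$, and $|f-\hat f|\le\mathcal E$ by (6).

The kernels are increasing on $[0,1]$, so each term raises $\hat f(x)$, for $x\in P$, at least as much as it raises $Z$. By Step 2, $\hat f(x)\ge Z+c_2T$ throughout. Whenever $-c_2T/2\le Z\le0$, all training margins of the device are thus at least $c_2T/2-\mathcal E\ge c_2T/4$. A step then raises $Z$ by at most $Ce^{-c_2T/4}$. Any other step raises it by at most $C$.

By Step 3 and induction, $Z\le-c_2T/2+2C<0$ during the first $e^{c_2T/4}$ steps. Throughout these steps, $f(x^*)\le Z+\mathcal E<0$.

**Part (b).** With $\Delta=0$, (10) gives $B(T+1)\le C\log T$. Let $A$ be the total fine-tuning coefficient so far. While $A=O(\log T)$, the model stays in $\mathcal B$. By (6) with a small $\varepsilon$, all training and held-out margins of the device then lie between $cA-C\log T$ and $CA+C\log T$.

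The held-out samples are therefore classified correctly as soon as $A$ exceeds a suitable multiple of $\log T$. Until then, all training margins are $O(\log T)$, so each step increases $A$ by at least $T^{-C}$. Polynomially many steps in $T$ suffice. ∎
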